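\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathsf{B}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{median}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Rate-Limited Model Predictive Control:\\ The Exact Cost of an Approximate Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly how much a model predictive controller must lose by relying on an approximate value function. For horizon $H$, discount $\gamma$, temperature $\lambda$ and value error $L$, Farshidian, Hoeller and Hutter bound the reverse Kullback--Leibler (KL) divergence to the optimal trajectory distribution by $2L\gamma^H/(\lambda(1-\gamma^H))$. We show that the sharp bound in their problem is $\sum_{k\ge1}\Phi(2L\gamma^{kH}/\lambda)$, for an explicit function $\Phi(x)\le\min\{x,x^2/8\}$. It is quadratic in small errors and decays twice as fast in the horizon. It also holds for the forward divergence and the excess cost, and under convex input costs and constraints. When the control cost is discounted as well, the optimal bound is $\Phi(2L\gamma^H/\lambda)/(1-\gamma^H)$. For a multi-step horizon no fixed replanning period attains it, and we give an actor that does, by limiting the rate at which its terminal cost changes. Matching lower bounds hold for every actor with lookahead $H$.
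\end{abstract}

%===============================================================================
\section{Introduction}

Model Predictive Control (MPC) optimizes over a short window, so it needs some other account of what happens afterwards. A learned value function, the critic, can supply this as a terminal cost \cite{lowrey,dmpc}. The critic is never exact, and one would like to know how its error reaches the closed loop and which planner suffers least from it.

For path integral control, Farshidian, Hoeller and Hutter \cite[Theorem~5.1.2]{dmpc} compare the trajectory distribution $p^\pi$ of the MPC actor with the optimal one, $p^*$. If the critic has uniform error $L$, they obtain
\begin{equation}\label{eq:old}
\KL(p^\pi\Vert p^*)\le \frac{2L\gamma^H}{\lambda(1-\gamma^H)} .
\end{equation}
The argument, adapted from \cite{lowrey}, makes no use of the curvature of the control cost. It also controls the reverse divergence, whereas importance sampling calls for the forward one. The passage between the two in \cite{dmpc} needs a closeness assumption on the policy and involves the unknown variance of the importance weights.

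In regularized reinforcement learning, curvature is known to make the loss of a greedy policy quadratic in the value error \cite{mei,tiapkin}. Applied to MPC, these estimates charge the error once per control step, while \eqref{eq:old} charges it once per horizon. Neither kind of bound implies the other.

This paper finds the exact answer. It is expressed through
\begin{equation}\label{eq:Phi}
\Phi(x)=\frac{x}{e^x-1}-1-\log\frac{x}{e^x-1}\;\le\;\min\Big\{x,\frac{x^2}{8}\Big\},
\end{equation}
the largest KL divergence that an exponential tilt of range $x$ can produce \cite{dong,harrison}. We first compute the worst-case loss of standard MPC for every replanning period. This sharpens \eqref{eq:old} and bounds the forward divergence and the weight variance with no closeness assumption. We then introduce Rate-Limited MPC and prove that its worst-case loss is the smallest possible among all actors with lookahead $H$. The upper and lower bounds agree exactly, for all values of the parameters.

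%===============================================================================
\section{Problem Formulation}\label{sec:problem}

The state starts at a given $s_0$ and follows
\begin{equation}\label{eq:sde}
ds=\big(f(t,s)+g(t,s)u\big)\,dt+g(t,s)\,dW ,
\end{equation}
where $W$ is a Brownian motion with covariance $\Sigma\succ0$. The measurable coefficients $f,g$ are locally Lipschitz and of linear growth in $s$, uniformly in $t$. We fix $\lambda>0$ and put $R=\lambda\Sigma^{-1}$.

The episode $[0,T]$ is divided into $N=\lceil T/\delta\rceil$ control steps, with $t_j=j\delta$ for $j<N$ and $t_N=T$. The planning horizon is $H=n\delta$ for an integer $n\ge1$. Feedback acts continuously within a step. For $0<\gamma\le\beta\le1$, a policy $\pi$ has cost
\begin{equation}\label{eq:cost}
V^\pi=\E_\pi\Big[\gamma^Tq_f(s(T))+\sum_{j<N}\int_{t_j}^{t_{j+1}}\Big(\gamma^tq(t,s,u)+\tfrac12\beta^{t_j}u^\top Ru\Big)dt\Big].
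\end{equation}
The functions $q$ and $q_f$ are measurable and bounded below. The running cost $q$ is convex in $u$ and may take the value $+\infty$. We call the problem a \emph{path integral problem} if $q$ does not depend on $u$.

The problem of \cite{dmpc} is the path integral problem with $\beta=1$, where the discount is counted from the initial time as in Appendix~A.4 of that paper. The choice $\beta=\gamma$ discounts the control cost too, as is usual in reinforcement learning. Letting $q$ depend on $u$ admits convex input constraints. It also admits any input weight $R'\succeq\lambda\Sigma^{-1}$, since the surplus can be moved into $q$. Thus the path integral condition $\Sigma R'=\lambda I$ is not needed.

Let $\gamma^tV^*(t,x)$ be the least expected cost remaining in \eqref{eq:cost} from state $x$ at time $t$. The critic is a measurable function $\hat V$ with
\begin{equation}\label{eq:L}
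\sup_{t,x}|\hat V(t,x)-V^*(t,x)|\le L ,\qquad L>0 .
\end{equation}

%===============================================================================
\section{Preliminaries}\label{sec:prelim}

\paragraph{Path Integral Control as a Choice of Distributions}
Choosing a feedback law for step $j$ amounts to choosing the distribution $\nu$ of the next segment of the trajectory. As shown in Appendix~\ref{app:girsanov}, the cost of this choice at state $x$ is
\begin{equation}\label{eq:step}
c_j(x,\nu)=\tau_j\KL\big(\nu\Vert\mu_j(x)\big)+G_j(x,\nu),\qquad \tau_j=\lambda\beta^{t_j}.
\end{equation}
Here $\mu_j(x)$ is the uncontrolled distribution, and $G_j$ is bounded below, convex in $\nu$, and possibly infinite. Our bounds on the divergences and the excess cost use only the form \eqref{eq:step}. They therefore also cover KL-regularized Markov decision processes (MDPs) with arbitrary stochastic transitions.

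For a function $h$ of the state at the end of the segment, define
\[
(\B_jh)(x)=\min_\nu\big\{c_j(x,\nu)+\E_\nu[h]\big\},
\]
and let $\nu_j[h]$ be the minimizer. Put $\B_{j,l}=\B_j\cdots\B_{l-1}$, with $\B_{l,l}$ the identity. These operators are monotone and commute with the addition of constants, so they do not increase uniform distances. We write
\[
J_j=\gamma^{t_j}V^*(t_j,\cdot),\qquad \hat J_j=\gamma^{t_j}\hat V(t_j,\cdot)\quad(j<N),\qquad J_N=\hat J_N=\gamma^Tq_f .
\]
Then $J_j=\B_jJ_{j+1}$, and the optimal policy is $\nu_j^*=\nu_j[J_{j+1}]$.

We assume that the planning problems can be solved. Precisely, each $J_j$ is finite, and whenever $h$ is measurable with $h-J_{j+1}$ bounded, the minimum is attained and both $\B_jh$ and $\nu_j[h]$ are measurable in $x$. In a path integral problem finiteness suffices, because the minimizer is the Gibbs distribution \cite{kappen}
\begin{equation}\label{eq:gibbs}
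\frac{d\nu_j[h]}{d\mu_j}=\exp\Big(\frac1{\tau_j}\Big[\B_jh(x)-\int_{t_j}^{t_{j+1}}\gamma^tq\,dt-h(s(t_{j+1}))\Big]\Big).
\end{equation}

\paragraph{Cross Entropy and Excess Cost}
Let $p^\pi$ be the distribution of the trajectory when the episode is stopped at an independent random grid time, so that step $j$ is executed with probability $\beta^{t_j}$. For $\beta=1$ this is the distribution of the whole trajectory. The \emph{three losses} of $\pi$ are
\[
\KL(p^\pi\Vert p^*),\qquad \KL(p^*\Vert p^\pi),\qquad \big(V^\pi-V^*(0,s_0)\big)/\lambda .
\]
The second is the objective of the cross-entropy method. We prove upper bounds for full segments, which include the noisy input, and lower bounds using the states alone. By data processing, all results hold for either meaning of ``trajectory''.

\paragraph{Model Predictive Control}
\emph{Standard MPC with period $m\in\{1,\dots,n\}$} plans at the steps $i=0,m,2m,\dots$. With $b=\min(i+n,N)$, it executes $\nu_j[\B_{j+1,b}\hat J_b]$ for $i\le j<\min(i+m,N)$. A plan is thus a feedback policy minimizing the expected cost over the window, with the critic as terminal cost. Although \cite{dmpc} implements a deterministic optimizer, its proof of \eqref{eq:old} uses a plan that minimizes expected cost and is followed for time $H$. This is the case $m=n$.

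More generally, an \emph{actor with lookahead $H$} is any rule that chooses the distribution of segment $j$ without consulting $q$ at times $t\ge t_j+H$. It may use the past trajectory, the dynamics, $q_f$, all parameters including $L$, and the critic at all times and states.

%===============================================================================
\section{Rate-Limited Model Predictive Control}\label{sec:algorithm}

When the control cost is discounted, late decisions become cheap, and an old error in the terminal cost distorts them more. This favors replanning. However, each new plan brings in a new error. Rate-Limited MPC replans at every step, but lets its terminal cost move only in proportion to the fall in $\tau_j$.

\paragraph{Refining the Critic}
Split the episode into blocks of $n$ steps. Consider a block that starts at step $i$ and ends at $b=i+n<N$. At step $j$ of this block the window extends $j-i$ steps beyond $b$. The actor uses this part to form a new estimate of $J_b$,
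\begin{equation}\label{eq:fresh}
\tilde h_j=\B_{b,l}\hat J_l,\qquad l=\min(j+n,N).
\end{equation}

\paragraph{The Actor}
The actor keeps a terminal cost $h_j$ for the time $t_b$. It starts from $h_i=\hat J_b$ and, for $i<j<b$, updates it pointwise by
\begin{equation}\label{eq:clip}
h_j=\med\big\{h_{j-1}-(r_{j-1}-r_j),\ \tilde h_j,\ h_{j-1}+(r_{j-1}-r_j)\big\},
\qquad r_j=L\gamma^{t_b}\beta^{t_j-t_i}.
\end{equation}
It then executes the first step of the optimal plan on $[t_j,t_b]$ with terminal cost $h_j$. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[h]
\caption{Rate-Limited MPC}\label{alg}
\begin{algorithmic}[1]
\State \textbf{given} a critic $\hat V$ and an error bound $L$
\For{$i=0,n,2n,\dots$ with $i<N$}
  \State $b:=\min(i+n,N)$ and $h_i:=\hat J_b$
  \For{$j=i,\dots,b-1$}
    \State If $j>i$, obtain $h_j$ from \eqref{eq:fresh} and \eqref{eq:clip} when $b<N$, and keep $h_j=J_N$ when $b=N$
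    \State Execute $\nu_j[\B_{j+1,b}h_j]$ from the current state
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

This actor has lookahead $H$, and it needs costs and critic values only at states reachable within the current window. For $\beta=1$ the permitted change is zero, and it coincides with standard MPC of period $n$.

%===============================================================================
\section{Properties of the Actors}\label{sec:properties}

We begin with standard MPC and its dependence on the replanning period. We then analyze the rate limit and compare the resulting actor with all others.

\subsection{Role of the Replanning Period}

\begin{theorem}\label{thm:standard}
Under \eqref{eq:L}, each of the three losses of standard MPC with period $m$ is at most
\begin{equation}\label{eq:Sm}
S_m=\sum_{\substack{i=0,m,2m,\dots\\ i+n<N}}\beta^{t_{i+m-1}}\,
\Phi\Big(\frac{2L\gamma^{t_i+H}}{\lambda\beta^{t_{i+m-1}}}\Big).
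\end{equation}
For each loss and all $L,\lambda,\gamma,\beta,T,\delta,n,m$, equality holds for some path integral problem and some critic.
\end{theorem}
\begin{proof} See Appendix~\ref{app:standard}. \end{proof}

In the setting of \eqref{eq:old} we have $\beta=1$, $\gamma<1$ and $m=n$, and the theorem gives
\begin{equation}\label{eq:new}
\KL(p^\pi\Vert p^*),\ \KL(p^*\Vert p^\pi)\ \le\sum_{k\ge1:\,kH<T}\Phi\Big(\frac{2L\gamma^{kH}}{\lambda}\Big)
\ \le\ \frac{L^2\gamma^{2H}}{2\lambda^2(1-\gamma^{2H})}.
\end{equation}
Since $\Phi(x)<x$, the sum is always strictly smaller than the bound \eqref{eq:old}.

The period matters. For fixed $H<T$, the value $S_1$ grows like $1/\delta$ as $\delta\to0$. Hence \eqref{eq:old} does not extend to an actor that replans at every step. The examples showing this have one state coordinate per plan.

We can also bound the variance of the normalized importance weight, which governs the efficiency of path integral sampling \cite{thijssen}.

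\begin{proposition}\label{prop:var}
In a path integral problem with $\beta=1$, standard MPC with period $n$ satisfies
\[
\Var_{p^\pi}\Big[\frac{dp^*}{dp^\pi}\Big]\le\prod_{k\ge1:\,kH<T}\cosh^2\Big(\frac{L\gamma^{kH}}{\lambda}\Big)-1 ,
\]
and equality holds for some problem and critic.
\end{proposition}
\begin{proof} See Appendix~\ref{app:var}. \end{proof}

\subsection{Role of the Rate Limit}

The next two theorems are the main result. Let $K=\lceil T/H\rceil-1$ and
\begin{equation}\label{eq:M}
M=\sum_{k=0}^{K-1}\beta^{kH}\,\Phi\Big(\frac{2L\gamma^{(k+1)H}}{\lambda\beta^{kH}}\Big).
\end{equation}
This sum keeps only every $n$-th term of $S_1$.

\begin{theorem}\label{thm:upper}
Under \eqref{eq:L}, each of the three losses of Rate-Limited MPC is at most $M$. In particular, for $\beta=\gamma<1$ and every $T$, each is at most
\[
\frac{\Phi(2L\gamma^H/\lambda)}{1-\gamma^H}\le\frac{L^2\gamma^{2H}}{2\lambda^2(1-\gamma^H)} .
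\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

The proof tracks a concave function of the gap between the planned and the optimal value. The expected decrease of this potential pays for the loss of each step. The rate limit ensures that replanning never increases the potential, so a whole block costs no more than the worst case of its first step.

\begin{theorem}\label{thm:lower}
Fix $L,\lambda,\gamma,\beta,T,\delta,n$, one of the three losses, an actor with lookahead $H$, and $\eta>0$. There are a path integral problem with a scalar state and bounded costs, and a critic satisfying \eqref{eq:L}, on which this loss is at least $M-\eta$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

So $M$ is the minimax value of all three losses. For $\beta=1$ the cost does not depend on the grid, and the lower bound also covers actors whose window slides continuously. Such an actor has lookahead $H+\delta$ in our sense for every $\delta=H/n$, and we can let $n\to\infty$.

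For $\beta=1$ we have $S_n=M$, so following each plan to its end is optimal. This changes when the control cost is discounted.

\begin{proposition}\label{prop:four}
Let $\beta=\gamma<1$ and $n\ge2$, and take the limits of $S_m$ and $M$ as $T\to\infty$. Then
\[
M<\min_mS_m\le4M,\qquad
\lim_{L\to0}\frac{\min_mS_m}{M}\ge4\gamma^\delta(1-\gamma^H).
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:four}. \end{proof}

A well chosen period therefore loses at most a factor of four, and four cannot be replaced by a smaller constant.

%===============================================================================
\section{Results}

Table~\ref{tab} evaluates the formulas at one set of parameters. No simulation is involved.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
 & $\beta=1$ & $\beta=\gamma$\\ \hline
Right-hand side of \eqref{eq:old} & $0.2$ & $0.2$\\
Worst case of standard MPC, $m=1$ & $0.90$ & $1.8$\\
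Worst case of standard MPC, $m=n$ & $0.0017$ & $0.0050$\\
Worst case of Rate-Limited MPC (minimax value) & $0.0017$ & $0.0025$\\ \hline
\end{tabular}
\caption{Losses for $L=\lambda/10$, $\gamma^H=1/2$, $n=1000$ and $T\to\infty$.}\label{tab}
\end{table}

\paragraph{Influence of the Horizon}
For large $H$ and $T\to\infty$, the minimax value is of order $\gamma^{2H}$. A given small divergence is thus certified with about half the horizon that \eqref{eq:old} requires. For $\gamma=\beta=1$, where \eqref{eq:old} gives nothing, the minimax value is $(\lceil T/H\rceil-1)\Phi(2L/\lambda)$.

\paragraph{Influence of the Temperature}
As $\lambda\to0$ we have $\lambda\Phi(w/\lambda)\to w$. For $\gamma<1$ and $T\to\infty$, the excess costs $\lambda M$ and $\lambda S_1$ then tend to $2L\gamma^H/(1-\gamma^H)$ and $2L\gamma^H/(1-\gamma^\delta)$. These are the unregularized bounds of \cite{lowrey} and \cite{bertsekas19}, respectively.

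%===============================================================================
\section{Related Work}

The closest work is \cite{dmpc}, which builds on the performance bound of Lowrey et al.~\cite{lowrey}. Later analyses add model and planning errors and remain linear in the critic error \cite{sikchi,bhardwaj}. The benefit of periodic policies, which can replace $1-\gamma$ by $1-\gamma^H$, is known from Scherrer and Lesner \cite{scherrer}. Efroni et al.~\cite{efroni} analyze lookahead to fixed block ends. Beaudin et al.~\cite{beaudin} also assume a known uniform bound on the terminal cost error and use it to prune samples. Bertsekas \cite{bertsekas22} explains local superlinear behavior of lookahead by viewing it as a Newton step.

For entropy-regularized MDPs, the one-step estimates of \cite{mei,tiapkin} yield a bound of the form $S_1$ on the excess cost, with a quadratic in place of $\Phi$. Liu \cite{liu} finds the transition from linear to quadratic loss in minimax sample complexity. These works do not ask how a multi-step lookahead is best used. For $\beta=\gamma$ and long episodes, $M$ is smaller than $S_1$ by the factor $(1-\gamma^H)/(1-\gamma^\delta)$, which approaches $n$ as $\gamma\to1$.

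The function $\Phi$ and the estimate $x^2/8$ are known from bounded-range mechanisms in differential privacy \cite{dong,harrison}. In a path integral problem with $\beta=1$, each plan is an exponential tilt of $p^*$, and the upper bounds in \eqref{eq:new} and Proposition~\ref{prop:var} can also be deduced from that theory. With discounted or nonquadratic control costs, a plan is in general no longer such a tilt. There we start from the classical three-point inequality \cite{csiszar,chen}. To our knowledge, the rate-limited actor, its potential argument and the exact minimax value are new.

%===============================================================================
\section{Conclusion and Future Work}

We found the minimax loss of control with a finite lookahead and a uniformly accurate critic, an actor that attains it, and the worst case of standard MPC for every period. The guarantees assume an exact model and exact stochastic planning, and they say nothing about computation time. They do not cover deterministic planners or the value-based running cost of \cite{dmpc}. For $\beta<1$ our actor also needs the bound $L$. Proposition~\ref{prop:four} shows that, for $\beta=\gamma$ and long episodes, not knowing $L$ costs at most a factor of four. The exact price remains open.

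\appendix
%===============================================================================
\section{Proof of Theorems}

\subsection{Girsanov Theorem and the Step Costs}\label{app:girsanov}

On step $j$, let $Y$ be the noisy input, with $dY=u\,dt+dW$ and $Y(t_j)=0$. The state solves $ds=f\,dt+g\,dY$, so it is a nonanticipative functional of $Y$ and of the starting state $x$. A segment is the pair $(Y,s)$, and $\mu_j(x)$ is its distribution for $u=0$. Controls are understood in the weak sense, as nonanticipative functionals of the path.

We use the following form of Girsanov's theorem \cite{follmer,liptser}. A distribution $\nu$ has $\KL(\nu\Vert\mu_j)<\infty$ if and only if it arises from an adapted drift $u^\nu$ with $\E_\nu\int|u^\nu|^2dt<\infty$, meaning that $Y-\int u^\nu dt$ is a $\nu$-Brownian motion with covariance $\Sigma$. In that case
\[
\KL(\nu\Vert\mu_j)=\tfrac12\E_\nu\int (u^\nu)^\top\Sigma^{-1}u^\nu\,dt .
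\]
This gives \eqref{eq:step} with $G_j(x,\nu)=\E_\nu\int\gamma^tq(t,s,u^\nu)\,dt$. We set $G_j=+\infty$ when the divergence is infinite.

To see that $G_j$ is convex, realize a mixture of $\nu_0$ and $\nu_1$ by first drawing a label $\iota\in\{0,1\}$. By the innovation theorem \cite{liptser}, the drift of the mixture at time $t$ is the conditional expectation of $u^{\nu_\iota}(t)$ given the path up to $t$. This path determines $s(t)$, so Jensen's inequality for $q(t,s(t),\cdot)$ proves convexity.

For a KL-regularized MDP with transition kernel $P$, take $\delta=1$ and $\beta=\gamma$. A segment is an action together with the next state, and $\mu_j=\pi_{\rm ref}\otimes P$. Let $G_j$ be the expected discounted stage cost on the convex set of distributions $\pi\otimes P$, and $+\infty$ elsewhere. This again has the form \eqref{eq:step}.

Suppose that a policy uses $\nu_j$ at step $j$ from the state $x_j=s(t_j)$, and put
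\[
a_j=c_j(x_j,\nu_j)+\E_{\nu_j}[J_{j+1}]-J_j(x_j)\ge0 .
\]
Backward induction on the remaining cost and the chain rule for the KL divergence give
\begin{equation}\label{eq:chain}
\begin{gathered}
V^\pi-V^*(0,s_0)=\sum_j\E_\pi[a_j],\\
\lambda\KL(p^\pi\Vert p^*)=\sum_j\E_\pi\big[\tau_j\KL(\nu_j\Vert\nu_j^*)\big],\qquad
\lambda\KL(p^*\Vert p^\pi)=\sum_j\E_*\big[\tau_j\KL(\nu_j^*\Vert\nu_j)\big].
\end{gathered}
\end{equation}
Here $\E_\pi$ and $\E_*$ refer to the unstopped trajectories of $\pi$ and of the optimal policy.

\subsection{The Potential Function}

For $\kappa>0$ define
\[
\varphi_\kappa(y)=y-\kappa\,\frac{e^y-1}{e^\kappa-1},\qquad 0\le y\le\kappa .
\]
Let $\kl(p,p')$ denote the KL divergence between Bernoulli distributions with means $p$ and $p'$, in this order.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item[(a)] The function $\varphi_\kappa$ is concave and nonnegative, and its maximum is $\Phi(\kappa)$.
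\item[(b)] For $p\in(0,1)$ put $y=-\log(1-p+pe^{-\kappa})$ and $p'=pe^{y-\kappa}$. Then $\kl(p',p)=\varphi_\kappa(y)$ and $\kl(p,p')=\varphi_\kappa(\kappa-y)$. Each of these has maximum $\Phi(\kappa)$ over $p$.
\item[(c)] The ratio $\Phi(\kappa)/\kappa$ increases strictly and tends to $1$ as $\kappa\to\infty$. The ratio $\Phi(\kappa)/\kappa^2$ is nonincreasing and tends to $1/8$ as $\kappa\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function is strictly concave and vanishes at both ends. Its derivative vanishes at $e^y=(e^\kappa-1)/\kappa$, where its value is \eqref{eq:Phi}.

(b) We have $1-p'=(1-p)e^y$. Hence $\kl(p',p)=y-\kappa p'$ and $\kl(p,p')=\kappa p-y$. Substitute $p'=(e^y-1)/(e^\kappa-1)$ and $p=(1-e^{-y})/(1-e^{-\kappa})$. As $p$ ranges over $(0,1)$, the number $y$ ranges over $(0,\kappa)$.

(c) By (b), $\Phi(\kappa)/\kappa=\max_p\{p+\log\Vert e^{-\xi}\Vert_{L^\kappa}\}$, where $\xi$ is Bernoulli with mean $p\in(0,1)$. Each expression in braces increases strictly with $\kappa$, and the maximum is attained. The limit at infinity is read off from \eqref{eq:Phi}. With $z=\kappa/2$, Euler's expansions give
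\[
\Phi(\kappa)=z\coth z-1+\log\frac{\sinh z}{z}
=\sum_{k\ge1}\Big[\frac{2z^2}{z^2+\pi^2k^2}+\log\Big(1+\frac{z^2}{\pi^2k^2}\Big)\Big].
\]
This is a concave function of $z^2$ that vanishes at $0$, with slope $\sum_k3/(\pi^2k^2)=1/2$ there.
\end{proof}

The next lemma is the three-point inequality \cite{csiszar,chen}. We include its short proof.

\begin{lemma}\label{lem:three}
Let $h-J_{j+1}$ be bounded and let $\nu=\nu_j[h]$ at the state $x$. For every distribution $\nu'$,
\[
c_j(x,\nu')+\E_{\nu'}[h]-\B_jh(x)\ge\tau_j\KL(\nu'\Vert\nu).
\]
\end{lemma}

\begin{proof}
Write $Q(\cdot)=c_j(x,\cdot)+\E_\cdot[h]$, and assume $Q(\nu')<\infty$. For $\nu_\epsilon=(1-\epsilon)\nu+\epsilon\nu'$ we have the identity
\[
(1-\epsilon)\KL(\nu\Vert\mu_j)+\epsilon\KL(\nu'\Vert\mu_j)
=\KL(\nu_\epsilon\Vert\mu_j)+(1-\epsilon)\KL(\nu\Vert\nu_\epsilon)+\epsilon\KL(\nu'\Vert\nu_\epsilon).
\]
The other terms of $Q$ are convex, so
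\[
Q(\nu)\le Q(\nu_\epsilon)\le(1-\epsilon)Q(\nu)+\epsilon Q(\nu')-\epsilon\tau_j\KL(\nu'\Vert\nu_\epsilon).
\]
Thus $Q(\nu')-Q(\nu)\ge\tau_j\KL(\nu'\Vert\nu_\epsilon)$. Let $\epsilon\to0$ and use lower semicontinuity of the divergence.
\end{proof}

Taking $h=J_{j+1}$ and using \eqref{eq:chain}, we obtain for every policy
\begin{equation}\label{eq:klcost}
\lambda\KL(p^\pi\Vert p^*)\le V^\pi-V^*(0,s_0).
\end{equation}

\begin{lemma}\label{lem:step}
Let $|h-J_{j+1}|\le r$ with $r>0$, and let $0<\sigma\le\tau_j$. Put $\kappa=2r/\sigma$ and
\[
F(v)=\sigma\varphi_\kappa(v/\sigma),\qquad \bar F(v)=\sigma\varphi_\kappa(\kappa-v/\sigma),\qquad 0\le v\le2r .
\]
The functions $U=\B_jh-J_j+r$ and $U'=h-J_{j+1}+r$ take values in $[0,2r]$. If step $j$ uses $\nu=\nu_j[h]$, then at every state, with $\nu^*=\nu_j^*$,
\[
a_j\le F(U)-\E_\nu[F(U')],\qquad
\tau_j\KL(\nu^*\Vert\nu)\le\bar F(U)-\E_{\nu^*}[\bar F(U')].
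\]
\end{lemma}

\begin{proof}
The ranges follow because $\B_j$ does not increase uniform distances. From $\B_jh=c_j(x,\nu)+\E_\nu[h]$ and $J_j=c_j(x,\nu^*)+\E_{\nu^*}[J_{j+1}]$ we get
\[
a_j=U-\E_\nu[U'],\qquad
\bar a:=c_j(x,\nu^*)+\E_{\nu^*}[h]-\B_jh=\E_{\nu^*}[U']-U .
\]
Lemma~\ref{lem:three}, applied to $J_{j+1}$ and to $h$, gives $\tau_j\KL(\nu\Vert\nu^*)\le a_j$ and $\tau_j\KL(\nu^*\Vert\nu)\le\bar a$. The Gibbs variational inequality and $\sigma\le\tau_j$ now yield
\begin{align*}
\sigma\log\E_\nu\big[e^{U'/\sigma}\big]&\ge\E_{\nu^*}[U']-\sigma\KL(\nu^*\Vert\nu)\ge U,\\
\sigma\log\E_{\nu^*}\big[e^{-U'/\sigma}\big]&\ge-\E_{\nu}[U']-\sigma\KL(\nu\Vert\nu^*)\ge-U .
\end{align*}
With $C=2r/(e^\kappa-1)$ we have $F(v)=v-C(e^{v/\sigma}-1)$ and $\bar F(v)=F(2r-v)$. Therefore
\begin{align*}
F(U)-\E_\nu[F(U')]&=a_j+C\big(\E_\nu[e^{U'/\sigma}]-e^{U/\sigma}\big)\ge a_j,\\
\bar F(U)-\E_{\nu^*}[\bar F(U')]&=\bar a+Ce^\kappa\big(\E_{\nu^*}[e^{-U'/\sigma}]-e^{-U/\sigma}\big)\ge\bar a\ge\tau_j\KL(\nu^*\Vert\nu).\qedhere
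\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:standard}}\label{app:standard}

\begin{proof}
\emph{Upper bound.} A plan made at a step $i$ with $i+n\ge N$ is optimal and contributes nothing to \eqref{eq:chain}. For any other plan put
\[
r=L\gamma^{t_i+H},\qquad \sigma=\tau_{i+m-1},\qquad U_j=\B_{j,i+n}\hat J_{i+n}-J_j+r .
\]
For $i\le j<i+m$, Lemma~\ref{lem:step} applies with $U=U_j$ and $U'=U_{j+1}$, and with the same $F$ and $\bar F$ at each step. Both take values in $[0,\sigma\Phi(2r/\sigma)]$. Telescoping under $\E_\pi$ and under $\E_*$ gives
\[
\sum_{j=i}^{i+m-1}\E_\pi[a_j]\le\sigma\Phi(2r/\sigma),\qquad
\sum_{j=i}^{i+m-1}\E_*\big[\tau_j\KL(\nu_j^*\Vert\nu_j)\big]\le\sigma\Phi(2r/\sigma).
\]
Sum over the plans and use \eqref{eq:chain} and \eqref{eq:klcost}.

\emph{Equality.} We may assume $n<N$. Give the state one coordinate $x^{(k)}$ for each $k\ge0$ with $km+n<N$. Take a scalar input with $\Sigma=1$, and let $s_0=0$, $f=0$ and $q=q_f=0$. Let $g$ be the $k$-th unit vector during step $j_k=km+m-1$, and zero during all other steps. Then $V^*=0$ and the optimal control is zero.

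Given $p_k\in(0,1)$, choose a half-line $A_k$ of probability $p_k$ under $\mathcal N(0,\delta)$. Set
\[
\hat V(t_{km}+H,x)=L\big(2\cdot\mathbf 1_{A_k}(x^{(k)})-1\big),
\]
and $\hat V=0$ at all other times. The terminal cost of plan $k$ depends only on $x^{(k)}$, which moves only during step $j_k$. By \eqref{eq:gibbs}, the plan applies no control in its other steps. In step $j_k$ it tilts the uncontrolled distribution by $\exp(-\kappa_k\mathbf 1_{A_k}(x^{(k)}))$, where $\kappa_k=2L\gamma^{t_{km}+H}/\tau_{j_k}$.

Define $p_k'$ from $p_k$ and $\kappa_k$ as in Lemma~\ref{lem:phi}(b). The likelihood ratio is a function of the event $x^{(k)}\in A_k$. So this step contributes $\beta^{t_{j_k}}\kl(p_k',p_k)$ to the reverse divergence and to the normalized excess cost, and $\beta^{t_{j_k}}\kl(p_k,p_k')$ to the forward divergence. For the loss under consideration, choose each $p_k$ to be the maximizer in Lemma~\ref{lem:phi}(b).
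\end{proof}

\subsection{Proof of Proposition~\ref{prop:var}}\label{app:var}

\begin{proof}
Consider the block that ends at time $kH<T$, and condition on the trajectory before it. Put $\xi=(\hat J_{kn}-J_{kn})(s(kH))/\lambda$, so that $|\xi|\le L\gamma^{kH}/\lambda$. Since all $\tau_j$ equal $\lambda$, the product of the densities \eqref{eq:gibbs} over the block telescopes. The block's factor in $dp^*/dp^\pi$ is therefore $e^{\xi}\E_*[e^{-\xi}]$. Its conditional mean under $p^*$ is
\[
\E_*[e^\xi]\,\E_*[e^{-\xi}]\le\big(\E_*[\cosh\xi]\big)^2\le\cosh^2(L\gamma^{kH}/\lambda).
\]
The factor of the final block is one. Now use $1+\Var_{p^\pi}[dp^*/dp^\pi]=\E_*[dp^*/dp^\pi]$ and integrate out the blocks from last to first. Equality holds in the example of Appendix~\ref{app:standard} with $m=n$ and all $p_k=1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
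The final block is played optimally. Fix another block, with $i=kn$ and $b=i+n<N$. Put $\kappa=2L\gamma^{t_b}/\tau_i$. Then $2r_j=\kappa\tau_j$ throughout the block.

\emph{Accuracy of the terminal cost.} We claim that
\begin{equation}\label{eq:accurate}
|h_j-J_b|\le r_j\qquad(i\le j<b).
\end{equation}
For $j=i$ this is \eqref{eq:L}. For $j>i$, \eqref{eq:L} and $\gamma\le\beta$ give
\[
|\tilde h_j-J_b|\le L\gamma^{t_j+H}=L\gamma^{t_b}\gamma^{t_j-t_i}\le r_j .
\]
By \eqref{eq:clip} and induction,
\[
h_j\le\max\{\tilde h_j,\ h_{j-1}-(r_{j-1}-r_j)\}\le J_b+r_j .
\]
The lower bound is symmetric, which proves \eqref{eq:accurate}.

\emph{Executing a step.} Define
\[
U_j=\B_{j,b}h_j-J_j+r_j,\qquad U_j'=\B_{j+1,b}h_j-J_{j+1}+r_j,
\]
and $F_j(v)=\tau_j\varphi_\kappa(v/\tau_j)$, $\bar F_j(v)=\tau_j\varphi_\kappa(\kappa-v/\tau_j)$. By \eqref{eq:accurate}, Lemma~\ref{lem:step} applies with $h=\B_{j+1,b}h_j$, $r=r_j$ and $\sigma=\tau_j$. It gives
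\begin{equation}\label{eq:execute}
a_j\le F_j(U_j)-\E_{\nu_j}[F_j(U_j')],\qquad
\tau_j\KL(\nu_j^*\Vert\nu_j)\le\bar F_j(U_j)-\E_{\nu_j^*}[\bar F_j(U_j')].
\end{equation}

\emph{Replanning.} Let $i\le j\le b-2$. The rate limit gives $|h_j-h_{j+1}|\le r_j-r_{j+1}$, and this bound persists after applying $\B_{j+1,b}$. Hence, at every state,
\[
0\le U_j'-U_{j+1}\le2(r_j-r_{j+1})=\kappa(\tau_j-\tau_{j+1}).
\]
So there is a $y\in[0,\kappa]$, depending on the state, with
\[
\frac{U_j'}{\tau_j}=\frac{\tau_{j+1}}{\tau_j}\cdot\frac{U_{j+1}}{\tau_{j+1}}+\Big(1-\frac{\tau_{j+1}}{\tau_j}\Big)y .
\]
Both $\varphi_\kappa$ and $\varphi_\kappa(\kappa-\cdot)$ are concave and nonnegative on $[0,\kappa]$. It follows that
\begin{equation}\label{eq:replan}
F_j(U_j')\ge F_{j+1}(U_{j+1}),\qquad \bar F_j(U_j')\ge\bar F_{j+1}(U_{j+1}).
\end{equation}

\emph{Summing.} By \eqref{eq:replan}, the inequalities \eqref{eq:execute} telescope over the block. The last subtracted terms are nonnegative, so
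\[
\sum_{j=i}^{b-1}\E_\pi[a_j]\le\E_\pi[F_i(U_i)]\le\tau_i\Phi(\kappa),\qquad
\sum_{j=i}^{b-1}\E_*\big[\tau_j\KL(\nu_j^*\Vert\nu_j)\big]\le\E_*[\bar F_i(U_i)]\le\tau_i\Phi(\kappa).
\]
The number $\tau_i\Phi(\kappa)/\lambda$ is the $k$-th term of \eqref{eq:M}. Sum over the blocks and use \eqref{eq:chain} and \eqref{eq:klcost}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We may assume $K\ge1$. Each block will contain one decision, whose cost falls just outside the window in which the decision is made.

\emph{The problems.} Fix $\omega\in(0,1)$ and rational numbers $p_0,\dots,p_{K-1}\in(0,1)$ with common denominator $D$. Let $\theta_0,\dots,\theta_{K-1}$ be independent and uniform on $\{0,1/D,\dots,(D-1)/D\}$, and put $A_k=\theta_k+[0,p_k)+\mathbb Z$. Then
\begin{equation}\label{eq:average}
\Pr_{\theta_k}(x\in A_k)=p_k\qquad\text{for every }x\in\R .
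\end{equation}
Take a scalar state with $\Sigma=1$, $s_0=0$, $f=0$ and $q_f=0$. Let $g(t)$ equal a large constant $\Gamma$ on the intervals $I_k=[kH+\delta/2,\,kH+\delta)$, $0\le k<K$, and zero elsewhere. Choose $\epsilon>0$ with $\epsilon\le\delta/2$, $KH+\epsilon\le T$ and $\epsilon\log(1/\gamma)\le1$. With $v_k=2\omega L\gamma^{(k+1)H}$, set
\[
\gamma^tq(t,x)=\frac{v_k}{\epsilon}\,\mathbf 1_{A_k}(x)\qquad\text{for }(k+1)H\le t<(k+1)H+\epsilon,
\]
and $q=0$ at all other times.

Let $X_k$ be the state at the end of $I_k$, and let $X_{-1}=0$. The state stays at $X_k$ until the $k$-th charge has been paid, so this charge is $v_k\mathbf 1_{A_k}(X_k)$. Put $\sigma_k=\tau_{kn}$ and $\kappa_k=v_k/\sigma_k$. Define $y_k$ and $p_k'$ from $p_k$ and $\kappa_k$ as in Lemma~\ref{lem:phi}(b).

Below, $o(1)$ refers to $\Gamma\to\infty$ with everything else fixed. It is uniform in time, states, histories and $\theta$.

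\emph{The optimal policy.} Let $Z_k(x)$ be the optimal remaining cost at the start of $I_k$, and let $Z_K=0$. With $\zeta\sim\mathcal N(0,\delta/2)$, \eqref{eq:gibbs} gives
\[
Z_k(x)=-\sigma_k\log\E\exp\Big(-\frac{(v_k\mathbf 1_{A_k}+Z_{k+1})(x+\Gamma\zeta)}{\sigma_k}\Big).
\]
The distribution of $\Gamma\zeta$ modulo $1$ converges to the uniform distribution in total variation. Thus $\Pr(x+\Gamma\zeta\in A_k)=p_k+o(1)$. Backward induction gives $Z_k=z_k+o(1)$, where $z_k=\sum_{l\ge k}\sigma_ly_l$ does not depend on $\theta$.

The optimal policy applies control only in the steps $kn$. In step $kn$ its density with respect to the uncontrolled distribution is
\begin{equation}\label{eq:optdensity}
\exp\Big(\frac{Z_k(X_{k-1})-v_k\mathbf 1_{A_k}(X_k)-Z_{k+1}(X_k)}{\sigma_k}\Big)
=(1+o(1))\exp\big(y_k-\kappa_k\mathbf 1_{A_k}(X_k)\big).
\end{equation}

\emph{The critic.} For $t\le T$ with $kH+\delta/2\le t<(k+1)H+\delta/2$, the largest part of the $k$-th charge that can still be due is
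\[
w(t)=v_k\Big(1-\frac{(t-(k+1)H)_+}{\epsilon}\Big)_+ .
\]
Since $1-a/\epsilon\le1-a\log(1/\gamma)\le\gamma^a$ for $a\ge0$, we have $w(t)\le2\omega L\gamma^t$. Costs are nonnegative, and one may apply zero control until the next interval $I_{k+1}$, or until $T$ if there is none. Hence
\[
z_{k+1}-o(1)\le\gamma^tV^*(t,x)\le z_{k+1}+w(t)+o(1).
\]
At these times define $\gamma^t\hat V(t,x)=z_{k+1}+w(t)/2$. Put $\gamma^t\hat V=z_0$ for $t<\delta/2$ and $\hat V=0$ for $t\ge KH+\delta/2$. Then $|\hat V-V^*|\le\omega L+o(1)$ everywhere. So \eqref{eq:L} holds for all $\theta$ once $\Gamma$ is large, and the critic does not depend on $\theta$.

\emph{The losses.} Let $\mathcal H_k$ be the state history up to time $kH$. Let $\alpha_k$ and $\alpha_k^*$ be the conditional probabilities of $X_k\in A_k$ given $\mathcal H_k$, under the actor and under the optimal policy. By \eqref{eq:optdensity}, $\alpha_k^*=p_k'+o(1)$. For each $\theta$, the chain rule for state trajectories and data processing give
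\begin{equation}\label{eq:dpi}
\KL(p^\pi\Vert p^*)\ge\sum_k\beta^{kH}\E_\pi[\kl(\alpha_k,\alpha_k^*)],\qquad
\KL(p^*\Vert p^\pi)\ge\sum_k\beta^{kH}\E_*[\kl(\alpha_k^*,\alpha_k)].
\end{equation}

Up to and including step $kn$, the actor sees $q$ only before time $(k+1)H$. Its joint distribution of $(\mathcal H_k,X_k)$ therefore does not depend on $\theta_k$. Choose a version of the conditional distribution of $X_k$ that does not depend on $\theta_k$ either. By \eqref{eq:average}, the average of $\alpha_k$ over $\theta_k$ is then $p_k$ for every fixed history.

Under the optimal policy, \eqref{eq:optdensity} for the earlier blocks shows that changing $\theta_k$ changes the distribution of $\mathcal H_k$ by $o(1)$ in total variation. Consequently, after averaging over $\theta$, the mean of $\alpha_k$ is $p_k$ under $\E_\pi$ and $p_k+o(1)$ under $\E_*$.

The function $\kl$ is jointly convex, and it is continuous on $(0,1)^2$. By Jensen's inequality, the averages over $\theta$ of the two divergences in \eqref{eq:dpi} are at least
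\[
\sum_k\beta^{kH}\kl(p_k,p_k')-o(1)\qquad\text{and}\qquad\sum_k\beta^{kH}\kl(p_k',p_k)-o(1),
\]
respectively. As $\omega\to1$, the number $\kappa_k$ tends to the argument of $\Phi$ in the $k$-th term of \eqref{eq:M}. Choose $\omega$ close to $1$, then each $p_k$ close to the relevant maximizer in Lemma~\ref{lem:phi}(b), and then $\Gamma$ large. The average of the chosen divergence is at least $M-\eta$, so some $\theta$ gives at least this value. The claim for the excess cost follows from \eqref{eq:klcost}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:four}}\label{app:four}

\begin{proof}
Put $\rho=\gamma^\delta$ and $\kappa=2L\gamma^H/\lambda$. As $T\to\infty$, \eqref{eq:Sm} and \eqref{eq:M} become
\[
S_m=\frac{\rho^{m-1}\Phi(\kappa\rho^{1-m})}{1-\rho^m},\qquad M=\frac{\Phi(\kappa)}{1-\rho^n}.
\]
By Lemma~\ref{lem:phi}(c), the numerator of $S_m$ is at least $\Phi(\kappa)$, strictly so if $m>1$. Its denominator is at most $1-\rho^n$, strictly so if $m<n$. Since $n\ge2$, we get $S_m>M$ for every $m$.

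The same lemma gives
\[
\frac{S_m}{M}\le\frac{1-\rho^n}{\rho^{m-1}(1-\rho^m)},
\]
with equality in the limit $L\to0$. The right-hand side is at least $4\rho(1-\rho^n)$, because $\rho^m(1-\rho^m)\le1/4$. This proves the claim about the limit.

Finally, let $m$ be the least integer with $\rho^m\le1/2$, or $n$ if that is smaller. This choice does not use $L$. It gives $\rho^{m-1}>1/2$ and $1-\rho^m\ge(1-\rho^n)/2$, so $S_m\le4M$.
\end{proof}

\end{document}
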